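# Clustering with Planar Relational Constraint: Approximation Schemes for Two Types of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The units of a planar map are to be divided into two groups that together form at most $k$ connected regions. For $k=2$ this is clustering into two connected clusters. We give a polynomial-time approximation scheme for Ward's criterion when each group must contain a fixed fraction of the units. Its error is an arbitrarily small fraction of the total sum of squares, and size bounds are met up to a factor $1\pm\varepsilon$. For a dichotomous variable, we give an approximation scheme for maximum agreement over clusterings into any prescribed number of connected clusters. Both schemes rest on a reduction of the map to logarithmic treewidth.

*Key words:* relational constraint, Ward's criterion, planar graph, approximation scheme.

Ferligoj and Batagelj [1982] posed constrained clustering as the minimization of a criterion function over partitions into connected clusters, possibly with bounds on their sizes. Their main illustration was Ward's criterion with geographical neighbourhood as the relation. They proposed agglomeration and local optimization, neither of which comes with a bound on the distance from the optimum.

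We ask whether the planarity of a map allows the optimum to be approached in polynomial time. The difficulty is that clusters compete for units: a passage that connects one cluster may cut another.

We show that this competition can be resolved when the clusters are of two types, whatever their number. The results do not cover three or more types. In particular, Ward's criterion with three or more freely chosen centroids remains open.

## Clustering Problem

We use the following notation:

- $E$ is a set of $n\ge2$ *units*.
- $R$ is a symmetric and reflexive relation whose graph $G=(E,R)$ is connected.
- $\Phi_k(R)$ is the set of partitions of $E$ into $k$ connected clusters.
- $\Phi_k[a,b](R)$ consists of those partitions whose cluster sizes lie in $[a,b]$.
- $D=(d(x,y))$ is a symmetric dissimilarity matrix.

A set $S\subseteq E$ divides the units into two *types*, those in $S$ and those in $E-S$. Its *regions* are the components of $G[S]$ and of $G[E-S]$, and $\rho(S)$ is their total number. Thus $\rho(S)=2$ exactly when $\{S,E-S\}\in\Phi_2(R)$, while $\rho(S)\le n$ is no constraint at all.

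The criterion of Ward's type is
$$P(S)=p(S)+p(E-S),\qquad p(C)=\frac1{2|C|}\sum_{x,y\in C}d(x,y).$$
Let $J=I-\mathbf 1\mathbf 1^{T}/n$ and $K=-\frac12JDJ$, and let $\Delta$ be the Frobenius norm of $K$. For squared Euclidean distances, $K$ is the Gram matrix of the centred data. In that case $\Delta\le\operatorname{tr}K=p(E)$, the total sum of squares.

We also consider *local scores*. A local score is a sum of nonnegative terms, each depending on the type of one unit or on the types of two neighbours.

## Clustering with Planar Relational Constraint

**Theorem 1.** *Fix $\alpha,\varepsilon\in(0,1)$. Let $G$ be planar, $k\ge2$ and $\alpha n\le a\le b$. Suppose that $S^*$ minimizes $P$ subject to $\rho(S^*)\le k$ and to both group sizes lying in $[a,b]$. In time $n^{O(1/(\alpha\varepsilon^2))}$ one can find $S$ with $\rho(S)\le k$, with both group sizes in $[(1-\varepsilon)a,(1+\varepsilon)b]$, and with*
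$$P(S)\le P(S^*)+\varepsilon\Delta .$$

For $k=2$, the output consists of two disjoint connected clusters. For Euclidean data of any dimension, its proportion of explained variance is at most $\varepsilon$ below the optimum over $\Phi_2[a,b](R)$.

**Theorem 2.** *Let $G$ be planar, $k\ge1$ and $0<\varepsilon<1$. A local score can be maximized subject to $\rho(S)\le k$, within a factor $1-\varepsilon$, in time $n^{O(1/\varepsilon)}$.*

In both theorems $k$ is part of the input and does not affect the exponent.

As an application, give each unit a nonnegative weight and a value 0 or 1. The *agreement* of a clustering is the weight of the units that carry the weighted majority value of their cluster. Theorem 2 maximizes agreement over $\Phi_k(R)$ within a factor $1-\varepsilon$, for every $k\le n$. Indeed, the majority values define a set with at most $k$ regions. Conversely, such regions can be split into exactly $k$ connected clusters without lowering agreement.

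Both theorems follow from a statement that involves no criterion function. To *fuse* two neighbours is to contract an edge between them.

**Theorem 3 (reduction theorem).** *Let $G$ be planar and $0<\eta<1$. In time polynomial in $n$ and $1/\eta$ one can construct $L=O(\eta^{-1}\log n)$ graphs $G_s$, each obtained from $G$ by fusions, and sets $\Pi_s\subseteq E$ of protected units, such that:*

1. *Each unit lies outside $\Pi_s$ for at most $\eta L$ values of $s$.*
2. *For every $s$ and every $S\subseteq E$, there is a union $S'$ of vertices of $G_s$ with*
$$S'\cap\Pi_s=S\cap\Pi_s,\qquad \rho(S')\le\rho(S).$$
3. *Each $G_s$ has treewidth $O(L)$.*

We first describe the construction and derive Theorems 1 and 2. Theorem 3 is proved in the Appendix.

## Procedure for Reducing the Set of Feasible Clusterings

Draw $G$ on the sphere. A *step* leads from a vertex to any vertex on a common face. Let $B_j(u)$ be the set of vertices within $j$ steps of $u$.

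Given a root, the *level* $\lambda(w)$ is the least number of steps from the root to $w$. A *hole of level $j$* is a component of the subgraph induced by the vertices of level at least $j$. For $j\le\lambda(w)$, let $N_j(w)$ be the size of the hole of level $j$ containing $w$. Put
$$\kappa=1000,\qquad h=\kappa+24\lceil\log_2n\rceil,\qquad L=\left\lceil\frac{2h+1+4\kappa\log_2n}{\eta}\right\rceil .$$

An integer $c>h$ *exposes* the unit $w$ if $|\lambda(w)-c|\le h$, or if $\lambda(w)>c+h$ and
$$N_{c-j}(w)\ge2^{j/\kappa}N_{c+j}(w)\quad\text{for some }1\le j\le h. \tag{1}$$

Fix any root. For each $s=0,\dots,L-1$, start from $G$ and proceed as follows.

1. Call the integers $c>h$ with $c\equiv s\pmod L$ the *cutting levels*.
2. Let $\Pi_s$ consist of the units exposed by no cutting level.
3. Repeat while possible:
   - 3.1. Find distinct neighbours $u,v$ on the same cutting level such that, after deletion of $B_{\kappa-1}(u)$, at most one component meets $\Pi_s$.
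   - 3.2. Fuse $u$ and $v$. The new vertex inherits their level.
4. Call the resulting graph $G_s$.

Step 3.1 refers to the current graph. Loops and parallel edges are retained, so fusions preserve all faces.

## Procedure for Optimization on the Reduced Graph

Suppose that each unit carries an integer vector. Call the sum of these vectors over $S$ the *signature* of $S$, and let $\Sigma$ be the number of possible signatures.

For a graph of treewidth $\tau$, a tree decomposition of width $O(\tau)$ can be found in time $2^{O(\tau)}n^{O(1)}$ [Cygan et al., 2015, Chapter 7]. The following procedure finds, for each attainable signature, a set of maximum local score subject to $\rho(S)\le k$.

1. Add an auxiliary vertex to all bags. We have $\rho(S)\le k$ exactly when at most $k$ edges from this vertex, together with the edges between units of equal type, form a connected spanning graph.
2. Process the decomposition from the leaves. Classify partial solutions by the types on the bag, the signature, the number of auxiliary edges, and the partition of the bag into connected classes. Keep the best solution in each class, discarding any with a component that misses the bag.
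3. For each choice of the first three items, prune the partitions by the theorem of Bodlaender, Cygan, Kratsch and Nederlof [2015].

That theorem reduces a family of weighted partitions of a $t$-element set to at most $2^{t-1}$ members, in time polynomial in $2^t$ and the size of the family. For every partition $q$, it preserves the best weight of a member whose join with $q$ has one block. The total time is therefore $2^{O(\tau)}(n\Sigma)^{O(1)}$.

*Proof of Theorem 2.* Apply Theorem 3 with $\eta=\varepsilon/2$. Each term of the score involves an unprotected unit for at most $\varepsilon L$ values of $s$. Hence, for some $s$, the terms involving only protected units supply at least a fraction $1-\varepsilon$ of the optimum. Property 2 preserves these terms, and the others are nonnegative. It suffices to optimize on every $G_s$ and return the best solution. ∎

*Proof of Theorem 1.* For $\emptyset\ne S\ne E$, put $z_S=J\mathbf 1_S/\|J\mathbf 1_S\|$. The projection onto the span of the two group indicators is $\mathbf 1\mathbf 1^T/n+z_Sz_S^T$. The value $P(S)$ is half the trace of its product with $D$, so
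$$P(S)=p(E)-z_S^TKz_S. \tag{2}$$

Apply Theorem 3 with $\eta=\alpha\varepsilon^2/128$, and choose $s$ with $|E-\Pi_s|\le\eta n$. The set $S'$ corresponding to $S^*$ differs from it in at most $\eta n\le\varepsilon a$ units. It therefore satisfies the relaxed size bounds. Since
$$\|J\mathbf 1_{S^*}\|^2=|S^*|(n-|S^*|)/n\ge\alpha n/2,$$
we have $\|z_{S'}-z_{S^*}\|\le2\sqrt{2\eta/\alpha}=\varepsilon/4$. By (2),
$$P(S')\le P(S^*)+\varepsilon\Delta/2. \tag{3}$$

At most $64/\varepsilon^2$ eigenvalues of $K$ exceed $\varepsilon\Delta/8$ in absolute value. Take orthonormal eigenvectors for them and round their entries to the nearest multiple of $\delta=\varepsilon^3/(1000n)$. The signature of $S$ consists of $|S|$ and the sums of these rounded entries over $S$, in units of $\delta$. There are $(n/\varepsilon)^{O(1/\varepsilon^2)}$ signatures.

Consider two proper nonempty sets with equal signatures. Since $\|J\mathbf 1_S\|^2\ge1/2$, the coordinates of their vectors $z$ along each chosen eigenvector differ by at most $\sqrt2n\delta$. The squares of these coordinates differ by at most $3n\delta$. The remaining eigenvalues contribute at most $\varepsilon\Delta/8$ in absolute value to (2). The two values of $P$ thus differ by at most
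$$(192n\delta/\varepsilon^2+\varepsilon/4)\Delta\le0.45\,\varepsilon\Delta .$$
This leaves room for computing the spectral decomposition to inverse-polynomial accuracy.

On $G_s$, find one set with $\rho\le k$ for every attainable signature. Return the best one satisfying the relaxed size bounds. One candidate has the signature of $S'$, so (3) gives the result. ∎

## Some Other Approaches to Clustering with Constraints

For general relations, connected $k$-median is NP-hard to approximate within $n^{1-\varepsilon}$ even for $k=2$ [Eube et al., 2025]. Eube and Röglin [2025] note the same for $k$-means and give algorithms for bounded treewidth. Hillebrand et al. [2026] prove polynomial hardness of relative approximation on grids with holes and propose a heuristic. We know of no earlier published approximation scheme for Ward's criterion with disjoint connected clusters on all planar maps.

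On planar graphs, Hajiaghayi et al. [2015] give a scheme for maximum cut with one connected side. Fox, Klein and Mozes [2015] give a scheme for minimum bisection with relaxed balance and no connectivity requirement. Duarte et al. [2020] treat two connected sides on bounded treewidth by the rank method used above. Le [2026] obtains treewidth $O(\varepsilon^{-1}\log n)$ for the different purpose of preserving planar distances.

Several ideas here are borrowed. Shifting the cutting levels is due to Baker [1994]. Lemma 2 below is an irrelevant-vertex statement in the sense of Robertson and Seymour [1995], but with an unbounded number of terminals. Its count of forks resembles the argument of Burton and Keane [1989]. Condition (1) is controlled by the covering argument behind the Hardy–Littlewood maximal inequality. The signatures follow the low-rank approach of Frieze and Kannan [1999].

## Examples

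Two examples show that, unless P = NP, Theorem 1 needs both an additive error and a restriction on the relation. They use $k=2$, $a=\lceil n/3\rceil$, $b=n$, and one variable with values 0 and 1.

In each example we attach many leaves to a graph on $n_0$ vertices of value 0. In a clustering without singletons, every leaf stays with its neighbour. A cluster containing $t$ units of each value has sum of squares at least $t/2$.

*Relative error.* It is NP-hard to decide whether a connected planar graph splits into two connected parts containing given nonempty sets $Z_0$ and $Z_1$, respectively [Gray et al., 2012]. Attach $M|Z_{1-i}|$ leaves of value $i$ to every vertex of $Z_i$, where $M\ge n_0$. A positive instance has a feasible clustering with $P\le n_0$. In a negative instance, every clustering without singletons has $P\ge M/2$. Taking $M$ to be a large power of $n_0$ excludes the ratio $n^{1-\varepsilon}$ for every fixed $\varepsilon>0$.

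*General relations.* Given $m\ge90$ four-element sets, it is NP-hard to distinguish whether some two-colouring splits them all or every two-colouring leaves at least $m/9$ unsplit [Håstad, 2001]. Take the elements as units and add two hubs adjacent to all of them. For each set, add two units adjacent to its elements. Give one of them $M$ leaves of value 0 and the other $M$ leaves of value 1.

A positive instance again has $P\le n_0$. In a negative instance, each unit representing a set shares a cluster with one of its elements, unless it forms a whole cluster with its leaves. Hence $P\ge(m/9-1)M/2\ge mM/20$. Since $p(E)\le(2mM+n_0)/4$, taking $M=n_0$ excludes an additive error of $p(E)/20$.

## Conclusion

With two types of clusters, a planar relational constraint admits approximation schemes for any number of regions. The reduced graphs depend only on the map and the accuracy, so they serve for all data on that map. The constants are large, and no practical efficiency is claimed. Our proof uses the fact that a piece changing its type joins all its differently typed neighbours at once. This fails with three types.

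## Appendix: The Proof of the Reduction Theorem

Graphs are connected and drawn on the sphere, with loops and parallel edges allowed. The levels on one face differ by at most one. The *rim* of a hole of level $j$ is its set of vertices of level $j$.

**Lemma 1.** *Let $X$ be a hole of level $j\ge1$ with respect to a root $u$.*

- *(a) The ball $B_{j-1}(u)$ and the complement of $X$ are connected.*
- *(b) The rim of $X$ is connected.*
- *(c) For every hole $Y\subseteq X$ of level $j+1$, the rim of $X$ contains a cycle with $Y$ on one side and $B_{j-1}(u)$ on the other.*

*Proof.* (a) A vertex of level $i\ge1$ shares a face with a vertex of level $i-1$. The boundary of that face joins them within levels $i-1$ and $i$. Hence balls are connected. Every hole of level $j$ is adjacent to $B_{j-1}(u)$, which gives the second assertion.

(b) The same face boundaries show that every component of the rim is adjacent to level $j-1$. Suppose there are two components $A$ and $A'$. Let $F$ be the set of edges between $A$ and level $j-1$. A path in $X$ from $A$ to $A'$, closed through $B_{j-1}(u)$, gives a cycle with exactly one edge in $F$.

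A face containing an edge of $F$ has only levels $j-1$ and $j$. Its boundary walk therefore enters and leaves $A$ only through $F$, and uses $F$ an even number of times. Face boundaries generate all cycles modulo 2, a contradiction.

(c) Take the vertices of $X$ outside its rim, together with all open edges and faces incident with them. Their union is an open set whose boundary lies in the graph induced by the rim. It contains $Y$ and avoids $B_{j-1}(u)$. These two connected sets thus lie in different faces of the rim, so a cycle of the rim separates them. ∎

**Lemma 2.** *Let a plane graph have at most $n$ vertices, and let $\Pi$ be a set of vertices disjoint from $B_h(u)$. With $u$ as root, let $\beta_j$ be the number of holes of level $j$ meeting $\Pi$. Suppose that*
$$\beta_\kappa\le1,\qquad \beta_j\le1+2^{j/\kappa}\quad(1\le j\le h). \tag{4}$$
*Then for every $S$ there is $S'$ with $S'\cap\Pi=S\cap\Pi$ and $\rho(S')\le\rho(S)$, in which all of $B_1(u)$ has one type.*

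*Proof.* We may assume $\Pi\ne\emptyset$. Call a hole *live* if it meets $\Pi$. There is exactly one live hole at each level up to $\kappa$.

The *top row*, assigned level 1, is the complement of the live hole of level 2. For a live hole $X$ of level $j\ge2$, its *row* is $X$ minus the live holes of level $j+1$, and is assigned level $j$. By Lemma 1 the rows are connected. They partition the vertices and form a rooted tree. Every edge lies within a row or joins a row to its parent. Rows of level at most $h$ avoid $\Pi$.

A *cell* is a maximal connected set of one type within a row, and has the level of that row. Its *side neighbours* are the adjacent cells in the same row, all of which have the opposite type. A row is *uniform* if it is a single cell.

Among the sets that agree with $S$ on $\Pi$ and have at most $\rho(S)$ regions, choose one with the fewest cells. We show that its top row is uniform. Suppose it is not.

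Then no row of level at most $\kappa$ is uniform. Otherwise we could give its type to all rows above it, lowering the number of cells without increasing $\rho$.

Join adjacent cells of equal type, and choose a forest $T$ containing a spanning tree of each component. These trees correspond to the regions. Every edge of $T$ changes the level by exactly one. Degrees of cells refer to $T$. A cell is a *fork* if its degree is at least 3. It is *straight* if it has degree 2, with one neighbour above and one below.

**Step 1: changing one cell.** Let $C$ be a cell of level at most $h$ in a nonuniform row. Changing its type lowers the number of cells, so it must increase $\rho$. Consequently:

- $C$ has degree at least 2.
- If its degree is 2, all its side neighbours lie in one tree of $T$.

For the second assertion, removing $C$ creates at most one additional region. Joining two regions of the other type would compensate for it.

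**Step 2: a separation property.** Let a cycle $\gamma$ meet a cell $C$ of level at least 2 in a single path, entering from the parent row and leaving to a child row. Suppose that $\gamma$ has no vertex of the opposite type in the row of $C$. We claim that $C$ has side neighbours on both sides of $\gamma$.

Take the cycle $Q$ of Lemma 1(c) for that child. The passage of $\gamma$ through $C$ crosses $Q$ an odd number of times, where a common subpath counts as either one crossing or a touching. The rest of $\gamma$ also meets $Q$, so $Q$ is not contained in $C$.

Some maximal subpath of $Q$ within $C$ is therefore crossed an odd number of times. The two vertices flanking this subpath have the opposite type, and they lie on opposite sides of $\gamma$. Their cells avoid $\gamma$, which proves the claim.

**Step 3: changing two cells.** Let $C$ have degree 2 and level at most $h$, and let $X,Y$ be distinct side neighbours. We claim that the path of $T$ from $X$ to $Y$ contains no straight cell whose level is at most $h$ and differs from that of $C$.

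Suppose $C'$ is such a cell. Choose a cycle $\gamma$ of the graph running through $C$ and the cells of this path, meeting each in one path. By Step 2, $C'$ has side neighbours $X',Y'$ on opposite sides of $\gamma$. Change the types of both $C$ and $C'$.

Removing $C'$ splits its tree into two parts, containing $X$ and $Y$. The changed cell $C$ joins them again.

Removing $C$ creates at most one additional region of its former type. After this removal, $X'$ and $Y'$ lie in different regions, since $\gamma$ has no remaining vertex of their type. The changed cell $C'$ joins these regions.

Thus $\rho$ does not increase, while the number of cells falls. This contradiction proves the claim.

**Step 4: forks produce paths.** Let $f_j$ be the number of forks, and $U_j$ the number of uniform rows, of level at most $j$. Fix $j\ge1$ with $j'=j+24<h$. A *strand* is a path of $T$ from level $j$ to level $j'+1$ whose inner cells have levels in $(j,j']$.

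Restrict $T$ to levels at most $j'$, and replace each edge to level $j'+1$ by an edge to a new leaf. Let $\mathcal A$ be the set of cells of level at most $j$. In each tree meeting $\mathcal A$, take the smallest subtree containing its cells from $\mathcal A$.

In this subtree, the sum of degree minus 2 equals $-2$, and cells outside $\mathcal A$ contribute nonnegatively. The number of edges leaving the subtree at cells of $\mathcal A$ is therefore at least
$$2+\sum(\deg C-2),$$
where the sum runs over its cells in $\mathcal A$ and uses their degrees in $T$.

At least two trees meet $\mathcal A$, because the top row is nonuniform. By Step 1 there are thus at least $4+f_j-2U_j$ such edges in all. They lead into disjoint branches avoiding $\mathcal A$. Each branch contains a leaf, which is either a new leaf or a uniform row.

We obtain at least $f_j+4-2U_{j'}$ internally disjoint strands. Keep those of the more frequent type. Their number satisfies
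$$m\ge f_j/2+2-U_{j'}. \tag{5}$$

**Step 5: paths produce forks.** Form a plane subgraph $\Theta$ from spanning trees of the following connected sets:

- the union of all rows of level at most $j$;
- each live hole of level $j'+1$ reached by a kept strand;
- each inner cell of a kept strand.

Add one connecting edge for each edge of a kept strand. The graph $\Theta$ is connected. By Euler's formula and (5), its number $\varphi$ of faces satisfies
$$\varphi\ge m-\beta_{j'+1}+1\ge f_j/2+2-e,\qquad e=U_{j'}+\beta_{j'+1}-1. \tag{6}$$

Suppose $\varphi\ge2$, and fix $\ell$ with $j+2\le\ell\le j'-1$. We claim that every face $\Omega$ of $\Theta$ either contains a fork of level $\ell\pm1$, or borders a kept strand with a fork of level $\ell$.

The boundary of $\Omega$ contains a cycle. Hence it contains a strand $\sigma$ ending in the same hole as another kept strand. These two strands determine a cycle $\gamma$ in $\Theta$. Let $C$ be the cell of $\sigma$ following its last cell of level $\ell-1$. Then $C$ has level $\ell$, and its successor has level $\ell+1$. If $C$ is a fork, the claim holds.

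Otherwise $C$ has degree 2. By Step 2 it has side neighbours $X,Y$ on opposite sides of $\gamma$, and both avoid $\Theta$. The tree of $C$ is attached to the rest of $\Theta$ by two edges, so it borders only the two faces along $\sigma$. One of the side neighbours, say $X$, therefore lies in $\Omega$.

By Step 1, $T$ contains a path from $X$ to $Y$. The union of its cells must meet $\gamma$. Its type is opposite to that of the kept strands, so it must leave the levels $\ell-1,\ell,\ell+1$.

Let $C'$ be its last cell before it first leaves these levels. The predecessor of $C'$ has level $\ell$, and its successor has level $\ell\pm2$. Thus $C'$ is straight or a fork, and by Step 3 it is a fork. The path from $X$ to $C'$ avoids $\Theta$, so $C'$ lies in $\Omega$. This proves the claim.

A fork serves at most two faces. Applying the claim to $\ell=j+2,j+5,\dots,j+23$ gives
$$f_{j+24}\ge f_j+4\varphi\qquad\text{whenever }\varphi\ge2. \tag{7}$$

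**Step 6: exponential growth.** We prove by induction that
$$f_{1+24r}\ge8(2^r-1)\qquad(0\le r\le\lceil\log_2n\rceil).$$
The case $r=0$ is trivial. For the inductive step take $j=1+24r$, so that $j'+1=24r+26\le h$.

If $r\le40$, then $j'+1\le\kappa$ and $e=0$. If $r\ge41$, then (4) gives
$$e\le\sum_{i=1}^{j'+1}\beta_i\le50r\,2^{r/40}\le2^r.$$
In both cases $e\le f_j/4$. By (6), $\varphi\ge f_j/4+2$. By (7), $f_{j+24}\ge2f_j+8$, which completes the induction.

There are consequently at least $8(n-1)>n$ forks, but at most $n$ cells. This contradiction shows that the top row, which contains $B_1(u)$, is uniform. ∎

We now prove the three properties in Theorem 3. Levels and holes again refer to the fixed root of the procedure, and a hole is live if it meets $\Pi_s$. Fusions preserve the connectedness of holes, their complements and their rims. The levels on a face continue to differ by at most one.

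*Proof of Property 1.* Fix a unit $w$. At most $2h+1$ integers $c$ satisfy $|\lambda(w)-c|\le h$. For every other $c$ exposing $w$, choose an interval $[c-j,c+j]$ witnessing (1). Across this interval, the nonincreasing function $\log_2N_i(w)$ falls by at least its length divided by $2\kappa$.

A minimal subfamily with the same union covers each point at most twice. The total fall is at most $\log_2n$, so the union has length at most $4\kappa\log_2n$. It contains $[c,c+1]$ for each of these integers $c$. Hence at most $\eta L$ integers expose $w$. ∎

*Proof of Property 2.* Consider a fusion of $u$ and $v$ on a cutting level $c$. We check the hypotheses of Lemma 2 in the current graph. The ball $B_h(u)$ has levels within $h$ of $c$, so it avoids $\Pi_s$. Step 3.1 of the procedure gives $\beta_\kappa\le1$.

For $1\le j\le h$, the connected ball $B_{j-1}(u)$ lies in one hole $Z$ of level $c-j$. A protected unit in $Z$ has level greater than $c+h$ and fails (1). Its hole of level $c+j$ thus contains more than a fraction $2^{-j/\kappa}$ of the original units of $Z$. Hence
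$$Z\text{ contains fewer than }2^{j/\kappa}\text{ live holes of level }c+j. \tag{8}$$
These holes and the complement of $Z$ are connected, avoid $B_{j-1}(u)$, and cover $\Pi_s$. This proves (4).

By Lemma 2, any set can be changed so that $u$ and $v$ have equal types, without changing protected units or increasing $\rho$. Fusing them then leaves $\rho$ unchanged. Induction over the fusions finishes the proof. ∎

*Proof of Property 3.* We use three standard facts [Cygan et al., 2015, Chapter 7]:

- A planar graph of radius $r$ has treewidth $O(r)$.
- In a vertex-weighted graph of treewidth $\tau$, one can delete at most $\tau+1$ vertices so that no component has more than half the weight.
- If $t$ vertices suffice for this under every 0–1 weighting, the treewidth is $O(t)$.

Work in $G_s$. For a cutting level $c$ and a hole $Y$ of level $c+\kappa$, let $Z(Y)$ be the hole of level $c-\kappa$ containing it. Call $Y$ *sealed* if at most $2\kappa$ vertices of $Z(Y)-Y$ separate $Y$ from the complement of $Z(Y)$.

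We first show that $Y$ is sealed if it is live, or if $Z=Z(Y)$ is not live. Statement (8) holds for every hole of level $c-j$. Taking $j=\kappa$, we get $\Pi_s\subseteq Y\cup(E-Z)$ in either case.

Consider the rim of the hole of level $c$ containing $Y$. If it is a single vertex, that vertex seals $Y$. Otherwise it contains distinct neighbours $u,v$, by Lemma 1(b). Since they were not fused, $B_{\kappa-1}(u)$ separates $Y$ from $E-Z$. This ball avoids both sets.

Suppose there were more than $2\kappa$ paths from $Y$ to $E-Z$, with disjoint interiors in $Z-Y$. Together with spanning trees of $Y$ and $E-Z$, they divide the sphere into cyclically ordered sectors. Each face of $G_s$ lies in one sector. The faces at a vertex of the ball lie in one sector or in two consecutive sectors. The ball therefore meets at most $2\kappa-1$ of the paths, a contradiction. By Menger's theorem, $Y$ is sealed.

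It follows that, of two nested holes at levels $c+\kappa$ and $c+L+\kappa$, at least one is sealed. Indeed, if the first is not sealed, then it is not live. As $L>2\kappa$, it contains $Z(Y)$ for the second hole $Y$.

Now fix a nonzero 0–1 weighting, and call a set *heavy* if it has more than half the weight. Let $X$ be a heavy hole of greatest level $i$, allowing the whole graph at level 0. Form an auxiliary graph by two contractions.

- If a sealed hole contains $X$, take the deepest one, $Y_0$. Its level exceeds $i-2L$. Contract $E-Z(Y_0)$ into the root. If no sealed hole contains $X$, then $i=O(L)$ and the root is left unchanged.
- Let $c$ be the first cutting level with $c-\kappa>i$. In the remaining part, contract each sealed hole of level $c+\kappa$. Also contract each hole of level $c+L+\kappa$ not contained in one of these. All the contracted holes are sealed.

Every vertex of the auxiliary graph is within $O(L)$ steps of the root. Adding a vertex in each face, joined to its boundary, gives a planar graph of radius $O(L)$. The auxiliary graph thus has a set $W$ of $O(L)$ vertices whose deletion leaves no heavy component.

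Replace each newly contracted vertex in $W$ by its sealing set, using the sealing set of $Y_0$ for the contracted root. This gives a set $W'$ of $O(L)$ vertices of $G_s$. A component of $G_s-W'$ falls into one of three cases.

1. It meets a contracted hole $Y$ represented in $W$. Then it lies in $Z(Y)$, whose level exceeds $i$.
2. It meets $E-Z(Y_0)$, and the contracted root is in $W$. Then it avoids the heavy set $Y_0$.
3. Otherwise, it maps into one component of the auxiliary graph minus $W$.

In no case is the component heavy. Hence $G_s$ has treewidth $O(L)$, and Theorem 3 is proved. ∎
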